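# Exact maximum likelihood for the generalized Mallows model in expected linear time

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Mallows model describes rankings of $n$ items by a central ranking $\pi_0$ and concentration parameters $\theta_1,\dots,\theta_{n-1}$. Meilă, Phadnis, Patterson and Bilmes gave an exact search for the joint maximum likelihood estimate of $(\pi_0,\theta)$. Its worst case is $n!$, and they argued qualitatively that it is fast when the distribution is concentrated. We prove three results. (1) There is a search that is exact on every input and whose expected time, on $N$ rankings drawn from any model with all $\theta_j\ge 1/\tau$ ($\tau\ge2$), is $O(\tau Nn)+n\,e^{O(\tau\ln^6\tau)}$. This is linear in the input size at every fixed level of concentration, however weak, and for every sample size. (2) On arbitrary data, the running time is controlled by a local width of the sample. (3) The joint problem is NP-hard for three rankings, and under the Satisfiability Hypothesis the power of the width in our exponent is optimal.

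## 1 Introduction

Suppose that $N$ judges each rank the same $n$ items. The classical summary of their opinions is the *consensus ranking*, which minimizes the total Kendall distance $d_K$ to the $N$ rankings. Here $d_K$ counts the pairs of items that two rankings order differently. This summary assumes that the judges are equally reliable at all ranks. The generalized Mallows model of [Fligner and Verducci, 1986] drops that assumption by giving each rank its own concentration parameter. The central ranking and the parameters must then be fitted together.

[Meilă et al., 2007] showed that the joint Maximum Likelihood (ML) estimate can be found exactly by best-first search over prefixes of rankings. Their argument that concentration makes the search tractable is qualitative and concerns large parameters. The subject of this paper is a proof that, with a different search, *any* fixed positive lower bound on the parameters gives expected *linear* time. This includes samples far too small to identify the true central ranking.

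## 2 Background: Generalized Mallows models

The material here is from [Fligner and Verducci, 1986]. The items are $[n]=\{1,\dots,n\}$, and $\pi(u)$ is the rank of item $u$ in ranking $\pi$. Given $\pi_0$, let $u$ be its $j$-th item, and let $V_j$ count the items that follow $u$ in $\pi_0$ but precede it in $\pi$. The numbers $V_j\in\{0,\dots,n-j\}$ encode $\pi$ bijectively. The model is

$$P_{\theta,\pi_0}(\pi)=\prod_{j=1}^{n-1}\frac{e^{-\theta_jV_j}}{\psi_{n-j}(\theta_j)},\qquad \psi_m(\vartheta)=\sum_{k=0}^m e^{-\vartheta k}, \tag{1}$$

with $\theta_j\in[0,\infty]$, where $\theta_j=\infty$ means $V_j=0$. Thus the $V_j$ are independent truncated geometric variables. For integers $a\ge0$,

$$P(V_j\ge a)\le e^{-\theta_ja},\qquad E\,V_j\le 1/\theta_j. \tag{2}$$

The case of equal parameters is the model of [Mallows, 1957].

## 3 The ML estimation problem

### 3.1 Eliminating the parameters

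For a sample $\pi_1,\dots,\pi_N$, let $Q_{xy}$ be the fraction of rankings in which $x$ precedes $y$, with $Q_{xx}=0$. For an item $u$, a set of items $A$, an integer $m\ge0$ and a real $v\ge0$, put

$$v(u,A)=\sum_{x\in A}Q_{xu},\qquad H_m(v)=\inf_{\vartheta\ge0}\,[\vartheta v+\ln\psi_m(\vartheta)],\qquad H(u,A)=H_{|A|}(v(u,A)).$$

Let $\sigma$ be a candidate central ranking, and let $A_u$ be the set of items after $u$ in $\sigma$. If $\sigma(u)=j$, the sample mean of $V_j$ is $v(u,A_u)$. The log-likelihood maximized over $\theta$ is therefore $-N\,C(\sigma)$, where

$$C(\sigma)=\sum_u H(u,A_u). \tag{3}$$

We call $H(u,A_u)$ the *cost* of $u$, and we call $\sigma$ *optimal* if it minimizes $C$. A joint ML estimate consists of an optimal $\sigma$ and the minimizers $\vartheta$ of its terms.

Write $F_m(v)=e^{H_m(v)}$ and $G_m(v)=H_m(v)-\ln(m+1)$.

**Lemma 1**

*(a) $H_m(v)$ is nondecreasing in $m$ and $v$, and concave in $v$. For $\varepsilon>0$, $H_m(v+\varepsilon)-H_m(v)\le\min\{2\sqrt\varepsilon,\ \varepsilon/v\}$.*

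*(b) $H_m(v)\le 1+\ln(1+v)$. If $v\le m$, then $H_m(v)\ge\ln(1+v)$.*

*(c) $F_m(v)\le m+1$ and $F_{m+1}(v+1)\ge F_m(v)+1$.*

*(d) $F_{m+1}(v)\le\big(1+\frac{\rho}{m+1}\big)F_m(v)$ holds with $\rho=1$, and also with $\rho=2v/m$ if $m\ge1$.*

**Proof.** We have $H_m(0)=0$. For $v>0$ the infimum is attained at some $\hat\vartheta$. If $v\ge m/2$ then $\hat\vartheta=0$. Otherwise the distribution $p_k=e^{-\hat\vartheta k}/\psi_m(\hat\vartheta)$ has mean $v$. In both cases $\hat\vartheta\le1/v$, by (2). Substituting $\vartheta=\ln(1+1/v)$ and using $\ln(1+x)\le\min\{x,\sqrt x\}$ gives

$$H_m(v)\le v\ln(1+1/v)+\ln(1+v)\le\min\{1+\ln(1+v),\ 2\sqrt v\}.$$

(a) Monotonicity and concavity follow from the definition. Concavity and $H_m(0)=0$ bound the increment by $H_m(\varepsilon)\le2\sqrt\varepsilon$. Reusing $\hat\vartheta$ bounds it by $\hat\vartheta\varepsilon$.

(b) It remains to show $\sum_{i=0}^m e^{\vartheta(v-i)}\ge1+v$. This is clear for integer $v$. Otherwise write $v=k+f$ with $k$ an integer and $0<f<1$. The terms $i<k$ contribute at least $k$. By convexity, the terms $i=k,k+1$ contribute

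$$fe^{\vartheta f}+\big[(1-f)e^{\vartheta f}+fe^{-\vartheta(1-f)}\big]\ge f+1.$$

(c) Take $\vartheta=0$ for the first claim. For the second, use $e^{\vartheta(v+1)}\psi_{m+1}(\vartheta)=e^{\vartheta v}\psi_m(\vartheta)+e^{\vartheta(v+1)}$.

(d) We may assume $v>0$. At $\hat\vartheta$ we have $\psi_{m+1}/\psi_m\le1+p_m$. Since $p_k$ is nonincreasing, $p_m\le1/(m+1)$. If $v<m/2$, then also $v=\sum_k kp_k\ge p_m\,m(m+1)/2$. □

Two consequences will be used. For $A\subseteq A'$,

$$0\le H(u,A')-H(u,A)\le1+\ln\big(1+v(u,A'\setminus A)\big). \tag{4}$$

Also, $G_m(v)$ is nonincreasing in $m$, and

$$G_m(v)-G_{m+1}(v)\ge\frac{1-2v/m}{m+2}\qquad(m\ge1). \tag{5}$$

### 3.2 Estimating the central ranking

If the parameters are constrained to be equal, the consensus ranking is an ML central ranking. Finding it is NP-hard [Bartholdi et al., 1989]. For a sample from the Mallows model with parameter $\theta$, [Braverman and Mossel, 2009] find it with probability $1-n^{-\alpha}$ in time $n^{1+O(\alpha/(\theta N))}\,2^{O(\alpha/\theta+1/\theta^2)}\log^2n$.

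Consensus algorithms do not minimize (3). Under (1) the consensus ranking need not even converge to $\pi_0$. For example, take $n=3$, $\pi_0$ the identity, $\theta_1=0.4$ and $\theta_2$ large. Then item 1 precedes item 2 with probability about $0.47$, so for large $N$ swapping them lowers the Kendall cost.

For (3) itself, the search of [Meilă et al., 2007] has worst case $n!$. Merging prefixes that contain the same items, as in [Held and Karp, 1962], reduces this to $2^n$ nodes. [Mandhani and Meilă, 2009] accelerate the search with a heuristic function and evaluate it experimentally. We know of no earlier polynomial bound for the exact joint problem under the model that holds for all sample sizes.

As in [Meilă et al., 2007], we count an arithmetic operation, or the solution of the one-dimensional problem defining $H_m(v)$, as one step.

**Theorem 1** *The deterministic algorithm WINDOWSEARCH of Table 1 returns a joint ML estimate of $(\pi_0,\theta)$ on every sample. Suppose the sample is drawn independently from $P_{\theta,\pi_0}$, where $\theta_j\ge1/\tau$ for all $j$ and $\tau\ge2$. Then the expected number of search nodes is at most $n\,e^{O(\tau\ln^6\tau)}$, and the expected running time is at most*

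$$O(\tau Nn)+n\,e^{O(\tau\ln^6\tau)}.$$

*This holds for all $n,N\ge1$ with absolute implied constants. The algorithm is not given $\tau$.*

For fixed $\tau$ this is $O(Nn)$, the time needed to read the sample. The bound stays polynomial when the parameters vanish as fast as $(\ln\ln n)^6/\ln n$. Sections 4 and 5 prove the theorem.

## 4 Exact joint estimation of $\pi_0$ and $\theta$

Nothing in this section is random. We show that every prefix of an optimal ranking is close to the prefix of $\pi_1$ of the same length.

We use two exchanges: sorting a ranking across a cut, and moving one item. [Braverman and Mossel, 2009, Lemma 21] use both for the Kendall cost. The cost (3) raises two further difficulties. By (4), advancing an item by $d$ places costs only $O(\ln d)$, so long jumps are cheap. Moreover, $H_m(v)$ is constant for $v\ge m/2$, so correcting even a unanimous pair may gain nothing.

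### 4.1 Local range and width

Relabel the items so that $\pi_1$ is the identity. Let $[t]$ be the set of items $u\le t$. For an integer *cut* $t$, define

- $\delta(u,t)=u-t$ if $u>t$, and $\delta(u,t)=t+1-u$ if $u\le t$;
- $p_u(t)$, the fraction of indices $i$ for which exactly one of $u\le t$ and $\pi_i(u)\le t$ holds;
- $\ell(t)$, the maximum of $2^{40}$ and of all $\delta(u,t)$ with $p_u(t)>\delta(u,t)^{-6}$.

The *range* $\lambda$, the set $Z_t$ of *contested* items, and the *width* $\omega$ are given by

$$\lambda(t)^4=\max_{t'\in\mathbb Z}\big(\ell(t')^4-|t-t'|\big),\qquad Z_t=\{u:\ p_u(t)>\lambda(t)^{-6}\},$$

$$\omega(s)=1+\max\{|Z_t|:\ s\le t\le s+2\lambda(s)^2\}.$$

We have $\lambda\ge\ell\ge2^{40}$, and $\lambda^4$ is 1-Lipschitz. Hence $t+\lambda(t)^2$ is nondecreasing, and

$$\lambda(t)\le L,\ \ |t'-t|\le L^4\quad\Longrightarrow\quad\lambda(t')\le1.2L. \tag{6}$$

Every $u\in Z_t$ has $\delta(u,t)\le\lambda(t)$, so $|Z_t|\le2\lambda(t)$.

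**Lemma 2** *Let $t$ be a cut.*

*(a) If $x\le t\le y$ and $d=y-x\ge3\lambda(t)$, then $Q_{yx}\le128\,d^{-6}$.*

*(b) If $x\le t$, then $\sum_{y>t}Q_{yx}\le4\lambda(t)$. For every item $u$, $\sum_{x<u}Q_{ux}\le4\lambda(u)$.*

*(c) The sum of $\sqrt{Q_{yx}}$ over all $x\le t<y$ with $x,y\notin Z_t$ is at most $1$.*

**Proof.** (a) Let $c=\lfloor(x+y)/2\rfloor$. Then $\lambda(c)^4\le(d/3)^4+d<(d/2)^4$, while $\delta(x,c),\delta(y,c)\ge d/2$. A ranking that puts $y$ before $x$ moves one of them across $c$. So $Q_{yx}\le p_x(c)+p_y(c)\le2(d/2)^{-6}$.

(b) In each sum, at most $3\lambda$ terms are not covered by (a), and the others total at most 1.

(c) Write $\lambda=\lambda(t)$. At most $d$ of the pairs have $y-x=d$. Each pair has $Q_{yx}\le p_x(t)+p_y(t)\le2\lambda^{-6}$. Using this for $d<3\lambda$ and (a) otherwise, the sum is at most $9\lambda^2\sqrt2\,\lambda^{-3}+\sum_{d\ge3\lambda}12d^{-2}\le1$. □

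For the rest of the section, fix an optimal $\sigma$. Let $S_s$ be the set of its first $s$ items, and let $k_s=|S_s\setminus[s]|=|[s]\setminus S_s|$, with $k_s=0$ for $s>n$. Call $u-\sigma(u)$ the *lead* of $u$. At least that many items smaller than $u$ follow it in $\sigma$. Lemma 2(b) therefore gives

$$v(u,A_u)\ge u-\sigma(u)-4\lambda(u). \tag{7}$$

Splitting $[n]\setminus S_s$ at the cut $\max\{u,s\}$ gives

$$v(u,[n]\setminus S_s)\le k_s+(u-s)_++4\lambda(\max\{u,s\}). \tag{8}$$

### 4.2 Few items cross a cut

The next lemma is the main step. Its bound is linear in the number of contested items but only logarithmic in the range.

**Lemma 3** *Let $S=S_s$ for some $s$. Let $t,w,z$ be integers with $|Z_t|,|Z_{t+w}|<z\le w$ and $|[t]\setminus S|\ge2w$. Then*

$$|S\cap(t,t+w]|\le200\,z\ln\lambda(t).$$

**Proof.** Put $Z=Z_t$, $\lambda=\lambda(t)$, $T=[t]\setminus Z$ and $U=[n]\setminus([t]\cup Z)$. Let $\sigma'$ list $T\cup Z$ first and $U$ second, each in the order of $\sigma$. Let $A'_u$ be the set of items after $u$ in $\sigma'$. Thus $A'_u=A_u\cup U$ for $u\notin U$, and $A'_u=A_u\cap U$ for $u\in U$. For $u\notin Z$, define the gain

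$$g_u=H(u,A_u)-H(u,A'_u)+\ln\frac{1+|A'_u\setminus Z|}{1+|A_u\setminus Z|}.$$

The logarithms sum to zero, because in any ranking the numbers $|A_u\setminus Z|$, $u\notin Z$, are $0,\dots,n-|Z|-1$ in some order.

For $u\in Z$, Lemma 2(b) and (6) give $v(u,U)\le\lambda+4.8\lambda$. By (4), the cost of $u$ rises by at most $1+\ln(1+6\lambda)\le2\ln\lambda$. Since $C(\sigma)\le C(\sigma')$,

$$\sum_{u\notin Z}g_u\le2|Z|\ln\lambda.$$

*Items of $T$.* For $x\in T$ put $v_x=v(x,A_x\setminus U)$, $\beta_x=v(x,U)$, $m=|A_x|$ and $m'=|A'_x|\ge m$. Then $H(x,A_x)\ge H_m(v_x)$ and $H(x,A'_x)\le H_{m'}(v_x)+2\sqrt{\beta_x}$. As $A_x\cap Z=A'_x\cap Z$, the logarithm in $g_x$ is at least $\ln\frac{1+m'}{1+m}$. Hence

$$g_x\ge\gamma_x-2\sqrt{\beta_x},\qquad \gamma_x:=G_m(v_x)-G_{m'}(v_x)\ge0.$$

*Items of $U$.* For $y\in U$ put $v_y=v(y,A'_y)$, $\beta_y=\sum_{x\in T}Q_{yx}$, $m=|A'_y|$, $a=|A_y\cap T|$ and $F=F_m(v_y)$. Then $v(y,A_y)\ge v_y+a-\beta_y$. By Lemma 1(a,c),

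$$H(y,A_y)+2\sqrt{\beta_y}\ge H_{m+a}(v_y+a)\ge\ln(F+a).$$

Since $F\le m+1$, we obtain

$$g_y\ge\gamma_y-2\sqrt{\beta_y},\qquad\gamma_y:=\ln\frac{1+a/F}{1+a/(m+1)}\ge0.$$

By Lemma 2(c), both $\sum_{x\in T}\sqrt{\beta_x}$ and $\sum_{y\in U}\sqrt{\beta_y}$ are at most 1. Therefore

$$\Gamma:=\sum_{u\notin Z}\gamma_u\le4+2|Z|\ln\lambda. \tag{9}$$

Now let $Y=(S\cap(t,t+w])\setminus(Z\cup Z_{t+w})$, $j=|Y|\le w$ and $r=|U\setminus S|$. We claim that

$$\Gamma\ge\frac{j-1}{78}-\frac{|Z|}6. \tag{10}$$

We may assume $j\ge2$.

*Case $r\ge12w$.* Every item outside $S$ follows every $y\in Y$. So for such $y$ we have $a\ge|T\setminus S|\ge w$ and $m\ge12w$. Lemma 2(c) at the cut $t+w$ gives $v_y\le(w-1)+|Z_{t+w}|+1\le2w-1$. Hence $F\le2ew\le6w$ and

$$\gamma_y\ge\ln\frac{1+a/(6w)}{1+a/(12w)}\ge\ln\frac{14}{13}\ge\frac1{14}.$$

So $\Gamma\ge j/14$.

*Case $r<12w$.* Here the gain comes from $T$. Put $\mu=r+j<13w$. Number the items of $(T\cup Z)\setminus S$ by $i=0,1,\dots$, from last to first in $\sigma$. There are at least $2w$ of them, so at least $\mu/13-|Z|$ items of $T$ have a number $i<\mu/13$. Such an item $x$ has $v_x\le i$, $m\le i+r$ and $m'=i+|U|\ge i+\mu$.

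Consider the $\lfloor j/2\rfloor$ integers $k$ with $i+\mu-\lfloor j/2\rfloor\le k<i+\mu$. Each satisfies $m\le k<m'$, $k\ge\mu/2$ and $k+2\le2\mu$. By (5),

$$G_k(v_x)-G_{k+1}(v_x)\ge\frac{1-4/13}{2\mu}\ge\frac1{3\mu}.$$

Thus $\Gamma\ge(\mu/13-|Z|)\lfloor j/2\rfloor/(3\mu)$. This implies (10), because $j\le\mu$.

Together, (9) and (10) give $j\le313+13|Z|+156|Z|\ln\lambda$. Adding the fewer than $2z$ excluded items and using $\ln\lambda\ge27$ finishes the proof. □

**Lemma 4** *Suppose that $L\ge\lambda(s)$, that $S_s\subseteq[s+L^2]$, and that $z$ is an integer with $|Z_t|<z$ for all $s\le t\le s+2L^2$. Then $k_s\le2000\,z\ln^2L$.*

**Proof.** We have $k_s\le L^2$, and we may assume $k_s\ge2z$. Set

$$t_0=s,\qquad w_i=\max\{z,\lfloor(t_i-s)/2\rfloor\},\qquad t_{i+1}=t_i+w_i,$$

and stop at the first $t_i\ge\min\{n,s+L^2\}$. All these cuts lie in $[s,s+2L^2]$. For $i\ge1$, each step multiplies $t_i-s$ by at least $4/3$, so there are at most $8\ln L$ intervals $(t_i,t_{i+1}]$.

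Before stopping, $|[t_i]\setminus S_s|\ge\max\{k_s,t_i-s\}\ge2w_i$. By Lemma 3 and (6), each interval contains at most $250z\ln L$ items of $S_s$. The intervals cover $S_s\setminus[s]$. □

### 4.3 No item moves far

**Lemma 5** *For every $s$, $S_s\subseteq[s+\lambda(s)^2]$.*

**Proof.** Call $u$ *early* if its lead exceeds $\lambda(\sigma(u))^2$. Since $t+\lambda(t)^2$ is nondecreasing, it suffices to show that no item is early. Otherwise, let $y$ be an early item of largest lead $D$. Put $s=\sigma(y)$ and $L=1.2\sqrt D$.

Let $s\le t\le s+3D$. Since $\lambda(s)<\sqrt D$, (6) gives $\lambda(t)\le L$. An item of $S_t$ is at most $t+D$ if it is early, and at most $t+\lambda(t)^2$ if it is not. So $S_t\subseteq[t+L^2]$. Also $|Z_{t'}|\le2.4L$ for $t\le t'\le t+2L^2$. Lemma 4 with $z=\lfloor3L\rfloor$, together with $D>2^{80}$, yields

$$k_t\le6000L\ln^2L\le10^{-5}D\qquad(s\le t\le s+3D). \tag{11}$$

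Let $b=\lceil D/100\rceil$, and move $y$ from position $s$ to position $s'=y-2b$. By (7), the old value of $v(y,A_y)$ is at least $D-4L\ge D/2$. By (8), the new value is at most $k_{s'}+2b+4L\le D/40$. By Lemma 1(b), the cost of $y$ falls by more than 1.

The only other costs that change belong to the fewer than $D$ items $u$ with $s<\sigma(u)\le s'$. For each of them, $m_u=|A_u|$ rises by 1 and $v_u=v(u,A_u)$ rises by $Q_{yu}$. We make these two changes in turn.

Each such $u$ is at most $s+3D$, and it is counted by $k_t$ whenever $\sigma(u)\le t<u$. So (11) gives $\sum_u(u-\sigma(u))_+\le3\cdot10^{-5}D^2$, and then (8) gives $\sum_uv_u\le5\cdot10^{-5}D^2$. Moreover $m_u\ge n-s'\ge D/50$. By Lemma 1(d), raising the $m_u$ costs at most $\sum_u2v_u/m_u^2\le1/4$.

Next we raise the $v_u$, using Lemma 1(a).

- If $u\le y-b$, Lemma 2(a) bounds the increase by $2\sqrt{Q_{yu}}\le23b^{-3}$.
- If $u>y-b$, its lead exceeds $b$. Then $v_u\ge b/2$ by (7), and the increase is at most $2/b$. There are at most $k_{s'}$ such items.

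These increases total at most $23Db^{-3}+2k_{s'}/b<1/4$. The move therefore lowers $C$, a contradiction. □

**Lemma 6** *For every $s$, $[s-\lambda(s)^3]\subseteq S_s$.*

**Proof.** Let $L=\lambda(s)$, and suppose $x\le s-L^3$ but $\sigma(x)>s$. Put $s_0=s-\lceil L^3/2\rceil$. For $s_0\le t\le s$, Lemma 5 and (6) show that $k_t$ and the lead of the item at position $t$ are both at most $1.5L^2$.

Move $x$ to position $s_0+1$. By (8), its new cost is at most $1+\ln(1+2L^2)$. No other set $A_u$ grows, so no other cost rises.

At least $L^3/2-k_{s_0}\ge L^3/3$ items $u$ have $s_0<\sigma(u)\le s$ and $u>s_0$. For each of them, Lemma 2(a) at the cut $s_0$ gives $Q_{xu}\ge1/2$, and (8) gives $v(u,A_u)\le4L^2-1$. Let $H_m(v)$ be its new cost. By Lemma 1(a–c), its old cost was at least

$$H_{m+1}(v+\tfrac12)\ \ge\ \tfrac12H_{m+1}(v+1)+\tfrac12H_m(v)\ \ge\ H_m(v)+\tfrac12\ln\Big(1+\frac1{F_m(v)}\Big)\ \ge\ H_m(v)+\frac1{24L^2}.$$

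The total saving is at least $L/72>1+\ln(1+2L^2)$, a contradiction. □

### 4.4 The search

For $0\le s\le n$, let $\mathcal S_s$ be the family of sets $S$ of $s$ items such that

$$[s-\lambda(s)^3]\subseteq S\subseteq[s+\lambda(s)^2],\qquad|S\setminus[s]|\le2000\,\omega(s)\ln^2\lambda(s). \tag{12}$$

These sets are the nodes of the search.

**Table 1: Algorithm WINDOWSEARCH.**

> 1. Relabel the items by their ranks in $\pi_1$. Compute $\lambda$, $\omega$ and the nonzero $Q_{yx}$ with $y>x$.
> 2. Set $f(\emptyset)=0$. For $s=1,\dots,n$ and each $S\in\mathcal S_s$, set
> $$f(S)=\min\big\{f(S\setminus\{u\})+H(u,[n]\setminus S):\ u\in S,\ S\setminus\{u\}\in\mathcal S_{s-1}\big\},$$
> where $\min\emptyset=\infty$, and store a minimizing $u$.
> 3. Follow the stored items back from $[n]$ to obtain $\hat\pi_0$. Output $\hat\pi_0$ and the minimizers $\hat\theta_j$ of its terms in (3).

**Proposition 1** *On every sample, all prefix sets of all optimal rankings satisfy (12), and WINDOWSEARCH returns a joint ML estimate.*

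**Proof.** The inclusions are Lemmas 5 and 6. The inequality is Lemma 4 with $L=\lambda(s)$ and $z=\omega(s)$. Step 2 minimizes (3) over the rankings whose prefix sets all satisfy (12). □

## 5 Computational aspects

### 5.1 Running time on a given sample

**Proposition 2** *Let $I=\sum_id_K(\pi_i,\pi_1)$. There is an absolute constant $c\ge1$ such that $|\mathcal S_s|\le e^{c\,\omega(s)\ln^3\lambda(s)}$ and WINDOWSEARCH takes time*

$$O(Nn+I)+\sum_{s=1}^ne^{c\,\omega(s)\ln^3\lambda(s)}.$$

**Proof.** Insertion sort lists all inversions in time $O(Nn+I)$. Bucket sort then gives, for each $x$, the nonzero $Q_{yx}$ with $y>x$ in order of $y$, together with their sum. The triples $(i,u,t)$ that contribute to some $p_u(t)$ number $\sum_{i,u}|\pi_i(u)-u|\le2I$. From them we obtain $\ell$, then $\lambda$ by one sweep in each direction, and then all $|Z_t|$, within the same time. Each $\omega(s)$ takes $O(\lambda(s)^2)$ more steps.

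Let $\lambda=\lambda(s)$, and let $k$ be the integer part of the last bound in (12). A set in $\mathcal S_s$ arises from $[s]$ by removing at most $k$ of at most $\lambda^3+1$ items and adding at most $k$ of at most $\lambda^2$ items. So $|\mathcal S_s|\le\lambda^{6k}$, and the family can be listed in time $\lambda^{O(k)}$.

The sets in $\mathcal S_{s-1}\cup\mathcal S_s$ agree outside the window of items within distance $2\lambda^3$ of $s$. We store them in tries, as bit strings over their windows. The entries of $Q$ inside the window and the precomputed sums determine $v(u,[n]\setminus S)$. Each node therefore takes $\lambda^{O(1)}$ steps. □

### 5.2 Number of nodes under the model

Now assume the hypotheses of Theorem 1. We show that $\lambda$ has an exponential tail and that $\omega$ has an essentially Gaussian one. The second fact keeps the exponential in Proposition 2 integrable for every $\tau$.

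In this subsection the items are labeled so that $\pi_0$ is the identity. The quantities of Section 4.1 are still measured relative to $\pi_1$. For $\pi\sim P_{\theta,\pi_0}$ and integers $t$ and $d\ge0$, define

$$K^+(t,d)=|\{u>t+d:\ \pi(u)\le t\}|,\qquad K^-(t,d)=|\{u\le t-d:\ \pi(u)>t\}|.$$

Write $K_i^\pm$ for these counts in $\pi_i$.

**Lemma 7** *Let $\eta_d=3\tau e^{-d/(2\tau)}$. For every integer $k\ge1$, $P(K^\pm(t,d)\ge k)\le\eta_d^{\,k}$.*

**Proof.** Put $q=e^{-1/\tau}$, so that $1-\sqrt q\ge1/(3\tau)$.

Since $\pi(u)\le u+V_u$, an item counted by $K^-$ has $V_u>t-u$. These events are independent. By (2), their probabilities sum to at most $q^{d+1}/(1-q)\le\eta_d$. A union bound over sets of $k$ items proves the claim for $K^-$.

For $K^+$ we may assume that $t\ge1$ and that at least $k$ items exceed $t+d$. List the items exceeding $t+d$ in the order of $\pi$, and mark the $k$-th. Complete the list to $\pi$ by inserting $j=t+d,\dots,1$, each after exactly $V_j$ of the items already present. When the marked item is at position $p$, an insertion leaves it there if $V_j\ge p$, and otherwise moves it to $p+1$.

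Let $W$ count the insertions that leave it in place. Its final position is $k+t+d-W$, so $K^+\ge k$ exactly when $W\ge d+k$. Given the past, the number of stays at position $p$ is at least $a$ with probability at most $q^{pa}$. Consequently

$$E\,q^{-kW/2}\le\prod_{p\ge k}\frac{1-q^p}{1-q^{p-k/2}}\le\prod_{p\ge k}\frac{1-q^{p+k/2}}{1-q^{p-k/2}}=\prod_{p=k}^{2k-1}\frac1{1-q^{p-k/2}}\le(3\tau)^k.$$

Markov's inequality completes the proof. □

Put $L_0=c_0\tau^3$, where $c_0\ge2^{40}$ is a sufficiently large absolute constant.

**Lemma 8** *Let $L\ge L_0$, and let $s,t$ be cuts. For every $N$:*

*(a) $P(\lambda(s)>L)\le e^{-L/(5\tau)}$.*

*(b) $P(|Z_t|>6d,\ \lambda(t)\le L)\le17e^{-d^2/(8\tau)}$ for every integer $d\ge24\tau\ln L$.*

**Proof.** (a) Let $\delta>L$ be an integer and $d=\lfloor(\delta-1)/2\rfloor$. If $\ell(t)=\delta$, then some $u$ with $\pi_1(u)\in\{t+\delta,\ t+1-\delta\}$ has $p_u(t)>\delta^{-6}$.

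Suppose $\pi_1(u)=t+\delta$. If $u\le t+d$, then $K_1^-(t+2d,d)\ge1$. If $u>t+d$, then $\frac1N\sum_iK_i^+(t,d)>\delta^{-6}$. Similarly, if $\pi_1(u)=t+1-\delta$, then $K_1^+(t-2d,d)\ge1$ or $\frac1N\sum_iK_i^-(t,d)>\delta^{-6}$.

Here $\eta_d\le1/2$, so $EK^\pm\le2\eta_d$. Markov's inequality gives $P(\ell(t)=\delta)\le6\delta^6\eta_d$. The event $\lambda(s)>L$ requires $\ell(t)=\delta>L$ for some $t$ with $|t-s|<\delta^4$. Its probability is thus at most

$$\sum_{\delta>L}36\,\tau\,\delta^{10}e^{-(\delta-2)/(4\tau)}\le e^{-L/(5\tau)},$$

because $L\ge c_0\tau^3$ and $c_0$ is large.

(b) Put $\nu=\max\{1,NL^{-6}\}$ and $K_i^\pm=K_i^\pm(t,d)$. If $\lambda(t)\le L$, then for each $u\in Z_t$, at least $\nu$ rankings disagree with $\pi_1$ about the side of $t$ on which $u$ lies. So each $u\in Z_t$ with $u>t+d$ is counted by $K_1^+$ or by at least $\nu$ of the $K_i^+$. The same holds for $u\le t-d$ and $K^-$. Hence

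$$|Z_t|\le2d+K_1^++K_1^-+\frac1\nu\sum_iK_i^++\frac1\nu\sum_iK_i^-.$$

Let $\alpha=d/(8\tau)$. Then $e^\alpha\ge L^3\ge3\tau$, so $e^\alpha\eta_d\le e^{-2\alpha}\le L^{-6}$. By Lemma 7, $P(K_1^\pm>d)\le e^{-\alpha d}$ and $Ee^{\alpha K_i^\pm}\le1+2L^{-6}$. Independence of the rankings gives

$$P\Big(\sum_iK_i^\pm>\nu d\Big)\le e^{2NL^{-6}-\alpha\nu d}\le e^{-\nu(\alpha d-2)}\le e^{2-\alpha d}.$$

Add the four probabilities and use $2+2e^2<17$. □

**Proof of Theorem 1.** Exactness is Proposition 1. By (2) and the triangle inequality, $E\,I\le2\tau Nn$. By Proposition 2, it remains to prove that for each $s$,

$$E\,e^{c\,\omega(s)\ln^3\lambda(s)}\le e^{O(\tau\ln^6\tau)}. \tag{13}$$

Let $L\ge L_0$. On the event $\lambda(s)\le L$, the cuts defining $\omega(s)$ are among the at most $3L^2$ integers $t\in[s,s+2L^2]$, and each has $\lambda(t)\le2L$. For integers $d\ge d_0=\lceil24\tau\ln 2L\rceil$, Lemma 8(b) gives

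$$P\big(\omega(s)>6d+1,\ \lambda(s)\le L\big)\le51L^2e^{-d^2/(8\tau)}.$$

So for any $a\ge\ln L$, completing the square yields

$$E\big[e^{a\omega(s)}1_{[\lambda(s)\le L]}\big]\le e^{a(6d_0+1)}+51L^2\sum_{d\ge d_0}e^{a(6d+7)-d^2/(8\tau)}\le e^{O(\tau a^2)}, \tag{14}$$

with a constant that does not depend on $c_0$.

Let $L_i=2^iL_0$. By (14), the event $\lambda(s)\le L_0$ contributes at most $e^{O(\tau\ln^6L_0)}=e^{O(\tau\ln^6\tau)}$ to (13). For $i\ge1$, apply the Cauchy–Schwarz inequality, (14) with $a=2c\ln^3L_i$, and Lemma 8(a). The event $L_{i-1}<\lambda(s)\le L_i$ then contributes at most

$$\exp\big(O(\tau\ln^6L_i)-L_i/(20\tau)\big).$$

Since $L_i/\tau\ge c_0^{2/3}\tau L_i^{1/3}$, this is at most $\exp(-L_i^{1/3})$ when $c_0$ is large. These terms sum to $O(1)$, which proves (13). □

### 5.3 The worst case

Let $\omega^*=\max_s\omega(s)$. Since $\lambda\le\max\{n,2^{40}\}$, Proposition 2 bounds the time on any sample by $O(Nn^2)+e^{O(\omega^*\ln^3n)}$. We show that the power of $\omega^*$ is unlikely to be improvable.

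We use two known facts. Consensus ranking is NP-hard for three rankings [Peters, 2026; Madarasi, 2026]. Also, the reductions of [Karp, 1972] and [Bartholdi et al., 1989], through feedback arc set, turn a CNF formula of length $L$ in polynomial time into a consensus ranking instance with $O(L)$ items. The Satisfiability Hypothesis [Stearns and Hunt, 1990] states that for no $\varepsilon>0$ can satisfiability be decided in time $O(2^{L^{1-\varepsilon}})$.

**Proposition 3** *Minimizing (3) is NP-hard for $N=3$. Under the Satisfiability Hypothesis, for no $\varepsilon>0$ can (3) be minimized on all samples in time $\exp\big((\omega^*)^{1-\varepsilon}\ln^{O(1)}n\big)\,N^{O(1)}$.*

**Proof.** Take a consensus ranking instance with $h$ *original* items. Tripling the rankings if necessary, assume that 3 divides $N$. Add $M=c_1Nh^3$ *dummy* items, where $c_1$ is a large integer constant. All rankings order the dummies in the same way. The last $N/3$ rankings put the dummies before all originals, and the others put them after.

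Call a ranking *regular* if it lists the originals first and then the dummies in their common order. In a regular ranking the dummies cost 0, so the total cost is at most $h\ln(M+h)$.

Suppose that in an optimal ranking, $b$ dummies precede the last original. Each of them costs at least $\ln(5/3)>1/2$. Hence $b\le2h\ln(M+h)\le M/2$, and each original has $|A_u|\ge M/2$ and $v(u,A_u)\ge M/6$. By Lemma 1(a,d), adding a dummy to such an $A_u$ costs at most $4/M$. Making the ranking regular, with the same order on the originals, therefore changes $C$ by at most $4hb/M-b/2$. So $b=0$, and it suffices to compare regular rankings.

A regular ranking costs $\sum_{j=1}^hH_{M+h-j}(M/3+v_j)$. Here $0\le v_j\le h$, and $K=N\sum_jv_j\le Nh^2$ is the total Kendall distance from its order on the originals to the given rankings.

For $0<v<m/2$, the derivative $H_m'(v)$ is the minimizer $\hat\vartheta$. A truncated geometric variable is the integer part of an exponential variable conditioned on $[0,m+1)$. Comparing means gives

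$$v\le(m+1)\,\varphi\big((m+1)\hat\vartheta\big)\le v+1,\qquad\varphi(x)=\frac1x-\frac1{e^x-1}.$$

The function $\varphi$ decreases from $1/2$ to $0$. Its derivative is nonzero, since $-\varphi'$ is a variance. Put $\kappa=\varphi^{-1}(1/3)$. Then $H_m'(v)=(1+O(h/M))\kappa/M$ throughout the relevant range, and the cost of a regular ranking is

$$\text{const}+\frac{\kappa}{MN}\big(K+O(Nh^3/M)\big).$$

For large $c_1$ the error term is below $1/2$ in absolute value. As $K$ is an integer, an optimal ranking minimizes $K$. This proves NP-hardness.

Finally, each dummy has either its rank in $\pi_1$ or that rank minus $h$. So at most $h$ dummies are contested at any cut, and $\omega^*\le2h+1$. Starting from a formula of length $L$, we get $\omega^*=O(L)$ and $n,N=L^{O(1)}$, which proves the second claim. □

## 6 Related work and Discussion

The matrix $Q$ as a sufficient statistic, and the idea of fitting one $\theta_j$ at each step of a prefix search, come from [Meilă et al., 2007]. Hardness of ML estimation in this model is stated in [Mandhani and Meilă, 2009]. Proposition 3 gives a reduction that also controls the sample size and the width.

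The closest rigorous result is that of [Braverman and Mossel, 2009]. We follow their plan of localizing the optimum and then running a dynamic program. Their theorem covers one common parameter, allows a probability of error, has a power of $n$ that grows as $\theta N$ decreases, and has a factor $2^{O(1/\theta^2)}$. Theorem 1 fits $n-1$ unknown parameters, never errs, is linear in $n$, and has an exponent nearly linear in $1/\min_j\theta_j$. Most of the saving comes from separating how many items cross a cut from how far they travel. Lemma 3 pays for the distance only logarithmically.

For the Kendall cost, there are exact algorithms parameterized by the range of positions [Betzler et al., 2009], by the optimal cost [Karpinski and Schudy, 2010], and by unanimity width [Arrighi et al., 2021]. Our $\lambda$ and $\omega$ are relatives of the first and the last. They ignore small fractions of the judges, which is why their distributions stay bounded as $N$ grows. The insertion construction in Lemma 7 is standard; see [Doignon et al., 2004]. On the statistical side, [Busa-Fekete et al., 2019] study recovery of the true $\pi_0$ from logarithmically many rankings and estimation of the parameters. Theorem 1 concerns the exact maximizer of the likelihood, whether or not it equals $\pi_0$.

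Section 5.2 uses only independence of the rankings, independence of the $V_j$, and the bound $P(V_j\ge a)\le e^{-a/\tau}$. Theorem 1 therefore survives some misspecification. For instance, each judge may have a different parameter vector.

The result is asymptotic. Our constants are very large, and at practical values of $n$ condition (12) prunes nothing, so we make no claim of practical speed. Finding usable versions of these pruning rules remains open. So does deciding whether exponential dependence on $\tau$ is necessary for data drawn from the model.
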